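# The Quadratic Cycle Cover Problem: limits of linearization based bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A linearization based bound for the quadratic cycle cover problem replaces the cost matrix by a linearizable matrix that lies below it. In this paper we ask how many such matrices are needed to come within $\varepsilon n$ of the optimum, when they may be combined by arbitrary branching on the arc variables.

We answer this question, up to $\varepsilon$ in the exponent, for complete digraphs on $n$ nodes with costs in $[0,1]$. With generalized weak sum matrices, the worst-case number lies between $C^{-n}n^{(1/2-\varepsilon)n}$ and $C^nn^{n/2}$, where $C$ depends only on $\varepsilon$. If all linearizable matrices are allowed, the same estimates hold with $1/3$ in place of $1/2$.

The exponent $1/3$ is already attained by the incident weak sum matrices with a sparse skew symmetric correction, proposed by de Meijer and Sotirov. Hence no other sufficient condition for linearizability gives a better exponent. The lower bounds come from explicit 0/1 instances. The upper bounds are existence results.

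## 1 Introduction

In the quadratic cycle cover problem (QCCP) one covers the nodes of a digraph by disjoint directed cycles and pays for every pair of successive arcs. The problem is $\mathcal{NP}$-hard. It was introduced as a relaxation of the quadratic traveling salesman problem, for use in branch-and-bound [8].

A cost matrix is linearizable if its objective function agrees with a linear function on all cycle covers. Any linearizable matrix below the given matrix yields a lower bound. Hu and Sotirov [7] develop this scheme for binary quadratic problems and show that it contains the first level RLT bound.

De Meijer and Sotirov [13] give sufficient conditions for linearizability that are tailored to the QCCP. These range from the row constant value property (CVP), through incident weak sum matrices, to generalized weak sum matrices. They also extend the incident weak sum bound $LBB1$ by a sparse skew symmetric matrix, which gives the bound $LBB1^{skew}$. In their experiments the larger families gain little over $LBB1$. Later, they derive semidefinite bounds and strengthen them by cutting planes [14].

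It is natural to ask how much a better sufficient condition could gain. Since bounds are meant to be used within an enumeration, we measure a condition by the number of its matrices that are needed to close the gap.

Lower bounds on enumeration are well studied for linear objectives. Dadush and Tiwari [2], Dey et al. [3] and Gläser and Pfetsch [5] treat branching on general disjunctions, and [3] contains a $2^{\Omega(n)}$ bound for the traveling salesman problem. There the difficulty is a nonintegral polytope, whereas the cycle cover polytope is integral. We are not aware of earlier bounds of this kind for the QCCP.

**Main results and outline.** For complete digraphs with costs in $[0,1]$ and additive error $\varepsilon n$, we show that two exponents occur as $\varepsilon\to0$.

- From the row CVP up to generalized weak sum matrices, the worst case requires about $n^{n/2}$ matrices.
- From $LBB1^{skew}$ up to the set of all linearizable matrices, it requires about $n^{n/3}$ matrices.

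Thus a family with $\mathcal O(m)$ parameters, where $m$ is the number of arcs, has the best possible exponent. The generalized weak sum matrices, with $4mn$ parameters, do not. The lower bounds are superexponential, although dynamic programming in the style of [6] solves the QCCP in time $2^nn^{\mathcal O(1)}$. The upper bounds extend to certain dense digraphs.

Our lower bounds are midpoint arguments, as in [3, 12]. The upper bounds combine hypergraph matchings [9, 16] with the notion of a spread family [1] and the planting argument of Mossel et al. [15].

In Section 2 we define certificates and state the main theorem. The hard instances are given in Section 3. In Section 4 we prove a rounding lemma, which is used in Section 5 to construct small certificates.

### Notation

Let $G=(N,A)$ be a loopless digraph on $n$ nodes. An arc $e$ runs from $e^+$ to $e^-$. For a spanning subgraph $H$, let $X(H)$ be the set of characteristic vectors of its cycle covers. Cycles of length two are allowed, and we assume $X:=X(G)\neq\emptyset$.

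Successive arcs $e=(u,v)$ and $f=(v,w)$ form the *transition* $(u,v,w)$ at $v$, with cost $q(u,v,w)=Q_{ef}$. All other entries of $Q$ are zero. We write $OPT=\min_{x\in X}x^TQx$, and $Q_H$ for the restriction of $Q$ to the arcs of $H$. Matrix inequalities are entrywise. An unordered pair of nodes is written $uv$.

## 2 Certificates from Linearizable Matrices

In this section we formalize what it means to combine several linearization based bounds.

**Definition 1.** An *underestimator* is a pair $(H,p)$, where $H$ is a spanning subgraph of $G$ and there is a matrix $\hat Q\le Q_H$ with $x^T\hat Qx=p^Tx$ for all $x\in X(H)$. It *serves* $x$ at level $t$ if $x\in X(H)$ and $p^Tx\ge t$. A *certificate of value $t$* is a set of underestimators that together serve every $x\in X$ at level $t$.

A certificate of value $t$ proves $OPT\ge t$. Note that $\hat Q$ only has to be linearizable on its own subgraph. A certificate has one of the following types if all its matrices have the stated form. The first four forms are taken from [13].

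| Type | Form of $\hat Q$ |
|---|---|
| row | $\hat Q_{ef}=b_e$ on successive arcs, zero elsewhere (row CVP) |
| inc | $\hat Q_{ef}=b_e+c_f$ on successive arcs, zero elsewhere ($LBB1$) |
| gws | $\hat Q_{ef}=B^1_{e,f^+}+B^2_{e,f^-}+B^3_{e^+,f}+B^4_{e^-,f}$, plus a diagonal matrix |
| skew | type inc, plus a skew symmetric matrix supported on pairs of opposite arcs ($LBB1^{skew}$) |
| all | any linearizable matrix |

Type gws contains the types row and inc. It also covers the bounds $LBB2$ and $LBB3$ of [13], and the Gilmore-Lawler type bound without reformulation. Type all covers the first level RLT bound [7]. It covers the iterative bounds of [13] as well, since these write the objective as a linear function plus a form with nonnegative coefficients.

**Remark 1.** Consider a branch-and-bound tree whose subproblems are defined by arbitrary constraints on $x$. Suppose that each nonempty leaf is pruned by taking an underestimator on the graph of the remaining arcs, and minimizing $p^Tx$ over the leaf or a relaxation of it. Then the leaves form a certificate. So our lower bounds allow general disjunctions and all cutting planes in $x$. They do not cover branching on the products $x_ex_f$ in a lifted relaxation, or multiplying general branching constraints by variables.

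For a type $\bullet$, let $T_\bullet(n,\varepsilon)$ be the least $T$ such that every instance on the complete digraph with $n$ nodes and costs in $[0,1]$ has a certificate of that type, of value $OPT-\varepsilon n$ and size at most $T$.

**Theorem 1.** *For every $\varepsilon\in(0,1/3)$ there is a constant $C$ such that, for all sufficiently large $n$,*
$$C^{-n}n^{(1/2-\varepsilon)n}\le T_{\rm gws}(n,\varepsilon)\le T_{\rm row}(n,\varepsilon)\le C^nn^{n/2},$$
$$C^{-n}n^{(1/3-\varepsilon)n}\le T_{\rm all}(n,\varepsilon)\le T_{\rm skew}(n,\varepsilon)\le C^nn^{n/3}.$$

The middle inequalities are immediate. The others are proved in Sections 3 and 5. For comparison, we record what one obtains by fixing arcs until the problem is linear.

**Proposition 1.** *Every instance has a certificate of type inc and value $OPT$ with size at most $2^nn^{2n/3}$. If $G$ is bipartite, size $(n/2)!$ suffices.*

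*Proof.* From each cycle of length $\ell$ in a cover, take $\lceil\ell/2\rceil$ arcs that touch all its nodes. This gives at most $2n/3$ arcs with distinct starting nodes, and there are at most $2^nn^{2n/3}$ such sets. Let $H$ be the union of the covers containing a given set. Every node of $H$ has in-degree one or out-degree one, so $Q_H$ itself is of type inc. In the bipartite case, take the arcs that leave one side. ∎

## 3 Instances that Need Many Linearizations

In this section we prove the lower bounds. The idea is that an underestimator cannot be large at two distant optimal solutions.

Let $\ell\in\{2,3\}$, and let $G$ be the complete digraph on disjoint copies $N_1,\dots,N_\ell$ of $\mathbb Z_k$. In this section $a,b,c$ denote nodes of $N_1,N_2,N_3$, respectively. A cover is *layered* if all its arcs run from some $N_i$ to $N_{i+1}$, with indices modulo $\ell$.

For layered covers $x,\tilde x\in X(H)$, let $x^i$ and $\tilde x^i$ be their parts on the arcs leaving $N_i$, and put $d^i=x^i-\tilde x^i$. The entries of $d^i$ sum to zero over the arcs leaving any node, and over the arcs entering any node. Moreover, $x-\sum_{i\in I}d^i\in X(H)$ for every $I$. For $i\ne j$ we have
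$$x^i(x^j)^T+\tilde x^i(\tilde x^j)^T-d^i(d^j)^T=x^i(\tilde x^j)^T+\tilde x^i(x^j)^T\ge0.\tag{1}$$

Let $\operatorname{dist}(x,\tilde x)$ be the number of nodes of $N_1$ whose successors in $x$ and $\tilde x$ differ. We use sets $O$ of layered covers that are determined by the successors of $N_1$. At most $2^kk^s$ members of such a set lie within distance $s$ of a given member. So if any two members served by the same underestimator have distance at most $s$, the certificate has size at least
$$|O|\,2^{-k}k^{-s}.\tag{2}$$

### 3.1 Generalized weak sum matrices

Let $\ell=2$. Give cost 0 to the transitions $(a,b,a)$, and to the transitions $(b,a,b')$ with $b\ne b'$. All other transitions have cost 1.

**Theorem 2.** *This instance has $OPT=k$. For $0\le t\le k$, every certificate of type gws and value $t$ has size at least $6^{-k}k^t$. For $t=k$ its size is at least $k!$.*

*Proof.* If a cover has $j$ cycles of the form $(a,b)$, it pays $k-j$ on $N_2$ and at least $j$ on $N_1$. Hence $OPT\ge k$. Equality holds on the set $O$ of the $k!$ covers that consist of such cycles.

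Let $(H,p)$, with matrix $\hat Q$, serve $x,\tilde x\in O$ at level $t$. By (1),
$$W:=xx^T+\tilde x\tilde x^T-d^2(d^1)^T\ge0.$$
We have $(d^2)^T\hat Qd^1=0$. Indeed, the terms $B^1,\dots,B^4$ vanish by the zero sums above, and the diagonal term vanishes because $d^1$ and $d^2$ have disjoint supports.

A node $a$ with different partners $b$ and $b'$ in $x$ and $\tilde x$ contributes
$$q(b,a,b)+q(b',a,b')-q(b,a,b')-q(b',a,b)=2$$
to $(d^2)^TQd^1$. Other nodes contribute nothing. Therefore
$$2t\le p^Tx+p^T\tilde x=\langle\hat Q,W\rangle\le\langle Q,W\rangle=2k-2\operatorname{dist}(x,\tilde x).\tag{3}$$
Now apply (2) with $s=k-t$ and $k!\ge(k/e)^k$. If $t=k$, then (3) forces $x=\tilde x$. ∎

The proof also applies to the complete bipartite digraph on $N_1\cup N_2$. So the second bound of Proposition 1 is attained exactly.

### 3.2 Arbitrary linearizable matrices

Let $\ell=3$ and let $k$ be odd. Give cost 0 to

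- the transitions $(a,b,c)$ and $(b,c,a)$ with $a+b+c=0$ in $\mathbb Z_k$;
- the transitions $(c,a,b)$ with $a+b+c\ne0$.

All other transitions have cost 1. Let $O$ be the set of covers by triangles $(a,b,c)$ with $a+b+c=0$. These correspond to the transversals of the cyclic Latin square of order $k$. By Eberhard et al. [4, Theorem 1.2], their number for odd $k$ is $(e^{-1/2}+o(1))\,k!^2/k^{k-1}$. Thus $|O|\ge e^{-2k}k^k$ for large odd $k$.

**Theorem 3.** *For sufficiently large odd $k$, this instance has $OPT=k$, and every certificate of value $t\in[0,k]$ has size at least $15^{-k}k^t$.*

*Proof.* With sums taken over the triples with $a+b+c=0$, every cover satisfies
$$x^TQx\ge2k-\sum\big(x_{ab}x_{bc}+x_{bc}x_{ca}-x_{ca}x_{ab}\big)\ge2k-\sum x_{bc}\ge k.\tag{4}$$
The members of $O$ have cost $k$.

Let $(H,p)$, with matrix $\hat Q$, serve $x,\tilde x\in O$ at level $t$. The form $z^T\hat Qz$ agrees with $p^Tz$ at the four covers $x$, $x-d^1$, $x-d^3$ and $x-d^1-d^3$. Taking the alternating sum gives
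$$(d^3)^T\hat Qd^1+(d^1)^T\hat Qd^3=0.$$
Put $W:=xx^T+\tilde x\tilde x^T-d^3(d^1)^T-d^1(d^3)^T$. Then $W\ge0$ by (1), and $\langle\hat Q,W\rangle=p^Tx+p^T\tilde x$.

An arc into $N_2$ is never followed by an arc out of $N_3$, so $(d^1)^TQd^3=0$. Suppose that $a$ lies on different triangles $(a,b,c)$ and $(a,b',c')$ of $x$ and $\tilde x$. Then $b\ne b'$ and $c\ne c'$, so $a$ contributes
$$q(c,a,b)+q(c',a,b')-q(c,a,b')-q(c',a,b)=2$$
to $(d^3)^TQd^1$. Hence (3) holds again. The result follows from (2), since $2e^2<15$. ∎

In particular, a certificate of size $2^{\mathcal O(n)}$ has value only $\mathcal O(OPT/\log n)$ on this instance.

For general $n$, choose $k$ odd with $2\le n-\ell k\le7$ and add the missing nodes. Transitions at the new nodes get cost 0, and all other new transitions get cost 1. Extend each member of $O$ by one fixed cycle on the new nodes. Both proofs are unchanged, and $t=k-\varepsilon n$ gives the lower bounds of Theorem 1.

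### 3.3 Adding a semidefinite term

The exponent $1/3$ survives a further relaxation of Definition 1. Call $(H,p)$ a *semidefinite underestimator* if, on $X(H)$, the function $x^TQx-p^Tx$ equals a quadratic form with nonnegative coefficients plus a sum of squares of affine functions. Dual solutions of doubly nonnegative relaxations have this form.

**Proposition 2.** *On the instance of Theorem 3, a certificate of value $t\le k$ made of semidefinite underestimators has size at least $15^{-k}k^{4t-3k}$.*

*Proof.* Let $(H,p)$ serve $x,\tilde x\in O$. For $\sigma\in\{\pm1\}^3$, consider the cover $z^\sigma=\frac12(x+\tilde x+\sum_i\sigma_id^i)$ of $H$. Writing $[\cdot]$ for an indicator, its cost is
$$k+\operatorname{dist}(x,\tilde x)\big([\sigma_1\ne\sigma_2]+[\sigma_2\ne\sigma_3]-[\sigma_1\ne\sigma_3]\big).$$
We average with the signed weights $\frac1{16}(2+\sigma_1\sigma_2+\sigma_2\sigma_3-\sigma_1\sigma_3)$. They sum to one, and their marginals on any two coordinates are nonnegative. Each $\sigma_i$ has mean zero, and the matrix of second moments has eigenvalues $\frac32,\frac32,0$.

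So products $z_ez_f$ and squares of affine functions have nonnegative averages. It follows that
$$t\le\tfrac12p^T(x+\tilde x)\le k+\operatorname{dist}(x,\tilde x)\big(\tfrac14+\tfrac14-\tfrac34\big).$$
Apply (2) with $s=4(k-t)$. ∎

**Remark 2.** The middle step of (4) is a sum of triangle inequalities of the Boolean quadric polytope. A lifted relaxation with these cuts therefore solves this instance without branching.

## 4 A Rounding Lemma

In this section we round fractional packings in which large overlaps occur only inside small clusters. Related conditions are studied by Kahn and Kayll [10]. We need the following form of the Pippenger-Spencer theorem.

**Theorem 4** ([9, 16]; see [11, Section 2.1]). *For all $L$ and $\theta>0$ there is $\eta_0>0$ with the following property. Suppose that a multi-hypergraph has edges of size at most $L$ and degrees at most $\Delta$, and that any two vertices lie in at most $\eta_0\Delta$ common edges. Then its edges can be partitioned into at most $(1+\theta)\Delta$ matchings.*

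**Lemma 1.** *For all $L$ and $\gamma>0$ there is $\eta>0$ with the following property. Let $N$ be partitioned into linearly ordered clusters of size at most 5. Consider a finite family of nonempty sets $P\subseteq N$ of size at most $L$, with repetitions allowed, weights $\varphi(P)\ge0$ and profits $g(P)\in[0,L]$. Assume that*

1. *the sets containing any given node have total weight at most 1;*
2. *the sets containing two given nodes of different clusters have total weight at most $\eta$;*
3. *every set meets every cluster in a possibly empty interval of that cluster.*

*Then some pairwise disjoint sets of the family have total profit at least $\sum_P\varphi(P)g(P)-\gamma n$.*

*Proof.* Put $\theta=\gamma/(7L)$, where we may assume $\theta<1$. Choose $\eta$ with $5L\eta\theta^{-2L}\le\theta^2$ and $\eta\theta^{-L}\le\eta_0$.

The *traces* of a set are its nonempty intersections with the clusters. There are at most $3n$ nonempty intervals $I$. Let $\lambda(I)$ be the total weight of the sets with trace $I$. Interval matrices are totally unimodular. So by condition 1 we can choose, in each cluster, a random family of disjoint intervals that contains $I$ with probability $\lambda(I)$. We do this independently for all clusters.

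Drop the sets that have a trace with $\lambda(I)<\theta$. They have weight at most $3\theta n$. For a remaining set, put
$$\varphi'(P)=\varphi(P)\Big/\prod_{I\text{ trace of }P}\lambda(I)$$
if all its traces are chosen, and $\varphi'(P)=0$ otherwise. Then $\mathbb E\,\varphi'(P)=\varphi(P)$ and $\varphi'(P)\le\theta^{-L}\varphi(P)$.

The *load* of $I$ is the sum of $\varphi'(P)$ over the sets with trace $I$. It is zero unless $I$ is chosen, so we condition on that event. The load then has mean at most 1. Two of its terms are independent unless their sets meet a common further cluster. By condition 2, the sets that interact in this way with a given set have weight at most $5L\eta$. Hence the variance is at most $5L\eta\theta^{-2L}\le\theta^2$, and the expected excess of the load over 1 is at most $\theta$.

Lower the weights until no load exceeds 1. This removes expected weight at most $3\theta n$. So for some outcome we obtain weights $\varphi''\le\varphi'$ with loads at most 1 and
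$$\sum\varphi''g\ge\sum\varphi g-6L\theta n.$$

Form a multi-hypergraph on the chosen intervals, with $\lfloor\Delta\varphi''(P)\rfloor$ copies of the set of traces of $P$. Its degrees are at most $\Delta$. Two vertices lie in at most $\eta\theta^{-L}\Delta$ common edges, and in none if they belong to the same cluster. Take the most profitable matching given by Theorem 4 and let $\Delta\to\infty$. Since $\sum\varphi''g\le Ln$, we obtain disjoint sets with profit at least
$$(1+\theta)^{-1}\sum\varphi''g\ge\sum\varphi g-7L\theta n.\qquad∎$$

## 5 Construction of Small Certificates

In this section we prove the upper bounds. They hold for every digraph in which an almost complete cover can be completed cheaply.

**Definition 2.** A *partial cover* is an arc set with all in- and out-degrees at most one. The digraph $G$ is *$\kappa$-repairable* if, for every $d$ and every partial cover with $n-d$ arcs, some cycle cover contains all but at most $\kappa d$ of these arcs.

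**Remark 3.** A digraph with all in- and out-degrees at least $n/2$ is 1-repairable. This includes the complete digraph. To see this, let $S$ be a partial cover with $|S|<n$ to which no arc can be added. Let $u$ have no outgoing arc and $v$ no incoming arc in $S$. At least $n/2$ arcs of $S$ end in out-neighbours of $u$, and at least $n/2$ start in in-neighbours of $v$. Some arc $(i,j)$ does both, and we replace it by $(u,j)$ and $(i,v)$.

**Theorem 5.** *For all $\varepsilon>0$ and $\kappa$ there is a constant $C$ with the following property. Every instance on a $\kappa$-repairable digraph with costs in $[0,1]$ has certificates of value $OPT-\varepsilon n$*

- *of type skew and size at most $C^nn^{n/3}$;*
- *of type row and size at most $C^nn^{n/2}$.*

### 5.1 Reduction to a single subgraph

By linear programming duality, the bound $LBB1$ of a subgraph $H$ equals the minimum of $\sum q(u,v,w)y(u,v,w)$ over all $y\ge0$ on the transitions of $H$ such that
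$$\sum_wy(u,v,w)=\sum_wy(w,u,v)=:z(u,v),\qquad\sum_uz(u,v)=\sum_uz(v,u)=1.\tag{5}$$
For $LBB1^{skew}$ one adds the constraints
$$y(u,v,u)=y(v,u,v).\tag{6}$$

We treat both bounds together. In the *plain case*, $\operatorname{val}(H)$ is the minimum subject to (5), and $\alpha=1/2$. In the *skew case*, it is the minimum subject to (5) and (6), and $\alpha=1/3$. A single underestimator of type inc, respectively skew, serves all of $X(H)$ at level $\operatorname{val}(H)$.

**Proposition 3.** *Under the assumptions of Theorem 5, there is $C_0=C_0(\varepsilon,\kappa)$ such that for every nonempty $Y\subseteq X$ some subgraph $H$ satisfies*
$$\operatorname{val}(H)\ge OPT-\varepsilon n\quad\text{and}\quad|Y\cap X(H)|\ge C_0^{-n}n^{-\alpha n}|Y|.$$

*Proof of Theorem 5 from Proposition 3.* Apply the proposition repeatedly to the covers that are not yet served. After at most $1+C_0^nn^{\alpha n}\ln n!$ rounds none is left. This gives the certificate of type skew, and a certificate of type inc with exponent $1/2$.

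Consider a member of the latter, with subgraph $H$ and vectors $b,c$. Raise each $c_f$ to $\min_e(Q_{ef}-b_e)$, where $e$ runs over the arcs of $H$ entering $f^+$. The values of $c$ on the arcs leaving a node now differ by at most 1. At each node, move a constant from $c$ on the outgoing arcs to $b$ on the incoming arcs, so that $0\le c\le1$. Neither step decreases $(b+c)^Tx$ on $X(H)$.

For each $j:N\to\{0,\dots,\lfloor1/\varepsilon\rfloor\}$, keep only the arcs $f$ with $\lfloor c_f/\varepsilon\rfloor=j(f^+)$. Every cover of $H$ lies in one of these subgraphs. On it, the entries $b_e+\varepsilon j(e^-)$ define an underestimator of type row that loses at most $\varepsilon n$. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

It remains to prove Proposition 3. We draw a random subgraph around a random member of $Y$. For one subgraph, an optimal solution of (5) may be impossible to round, as in Section 3. However, the average of these solutions can be rounded to a cycle cover of $G$ of almost the same cost. Hence the subgraphs cannot all have a weak bound.

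Dividing $Q$ and $\varepsilon$ by $1+2\kappa$, we may assume that $q\le1/(1+2\kappa)$. Call $1-q(u,v,w)$ the *profit* of a transition. Then every partial cover $S$ satisfies
$$OPT\le n-(\text{total profit of the transitions in }S).\tag{7}$$
Indeed, if $S$ contains $j$ transitions, it has at least $j$ arcs. Repairing it creates at most $(1+2\kappa)(n-j)$ new transitions, of total cost at most $n-j$.

We assume $\varepsilon<1$ and fix the constants. Let $L=\lceil16/\varepsilon\rceil$, and let $\eta$ be given by Lemma 1 for $\gamma=\varepsilon/8$. Choose an integer $K$ with $L/K\le\eta$ and $L(L+1)/K\le\varepsilon/8$. Put
$$\delta=\Big(\frac{\varepsilon}{48L}\Big)^2,\qquad R=(32K)^{1/\delta},\qquad\rho=n^{-2/3}.$$
We may assume that $n$ is large. For bounded $n$, take $H$ to be a single member of $Y$ and enlarge $C_0$.

### 5.2 A random subgraph

**Blocks.** We cut each cover of $Y$ into paths, called *segments*, by removing some arcs, called *links*.

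- A cycle of length at least 3, other than 5, is cut into segments with 3 or 4 nodes.
- A cycle of length 5 is cut into one segment.
- A cycle of length 2 is cut into one segment in the plain case, and left intact in the skew case.

The *blocks* of a cover are its segments and its intact 2-cycles. The $i$th node of a segment with $\ell$ nodes gets *label* $(\ell,i)$. The nodes of intact 2-cycles get label 0. There are 15 labels.

The labels determine the number $r$ of links, and the number $h$ of blocks that are intact 2-cycles or have 5 nodes. Checking each kind of block gives
$$r+\tfrac23h\le\alpha n.\tag{8}$$
The labels also determine the starting nodes of the links. So there is $Y'\subseteq Y$ with $|Y'|\ge15^{-n}n^{-r}|Y|$ whose members all have the same labels and links.

**Clusters.** Let $\Pi(x)$ be the set of node pairs that lie in a common block of $x$. Then $|\Pi(x)|\le2n$. A pair is *costly* if its labels are $(5,1)$ and $(5,2)$, or are both 0. For $x\in Y'$, exactly $h$ pairs of $\Pi(x)$ are costly.

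For a set $S$ of pairs, let $j(S)$ be the number of its costly pairs, and let $Y_S=\{x\in Y':S\subseteq\Pi(x)\}$. Choose $F$ to maximize $R^{|F|}\rho^{-j(F)}|Y_F|$, and put $s=h-j(F)$. Comparing $F$ with $\emptyset$ and with $F\cup S$ gives
$$|Y_F|\ge R^{-2n}\rho^{h-s}|Y'|,\qquad|Y_{F\cup S}|\le R^{-|S|}\rho^{j(S)}|Y_F|\quad\text{if }S\cap F=\emptyset.\tag{9}$$

The second inequality shows that $F=\bigcap_{x\in Y_F}\Pi(x)$. Hence $F$ is the set of pairs inside the classes of a partition of $N$. We call these classes *clusters*. Each cluster lies within one block of every $x\in Y_F$. We order it by position in the segment, or arbitrarily for label 0. A cluster is *special* if its labels are exactly $(5,1),(5,3),(5,5)$.

**The experiment.** Choose $x$ uniformly from $Y_F$.

1. Colour the blocks of $x$ independently and uniformly. A block that contains a special cluster gets a colour from $\{K+1,\dots,2K\}$. Any other block gets a colour from $\{1,\dots,K\}$. Let $\chi$ be the resulting colouring of the nodes.
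2. Independently, let $Z_0$ contain each costly pair outside $F$ with probability $\rho$, all choices being independent. Let $Z$ be the union of $Z_0$ and the $s$ costly pairs of $\Pi(x)\setminus F$.

Put $D=(\chi,Z)$. Let $Y_D$ consist of the members of $Y_F$ that can produce $D$, and put $\mu(D)=|Y_D|/|Y_F|$. All members of $Y_F$ have the same number $\beta$ of blocks. For $x\in Y_D$, the outcome $(x,D)$ therefore has probability
$$|Y_F|^{-1}K^{-\beta}\rho^{-s}\Pr[Z_0=Z].\tag{10}$$
So, given $D$, the cover $x$ is uniform on $Y_D$.

Call $D$ *large* if $\mu(D)\ge\rho^s(4K)^{-n}$. Let $\pi_D(uv)$ be the probability that $uv\in\Pi(x)$, given $D$. The next lemma shows that $D$ reveals few pairs beyond those in $F$. Its proof follows the method of [15].

**Lemma 2.** *The outcome $D$ is large with probability at least $1-2^{-n}$, and $\mathbb E\sum_{uv\notin F}\pi_D(uv)^2\le2\delta n$.*

*Proof.* By (10), an outcome $D$ that is not large has probability at most $(4K)^{-n}\Pr[Z_0=Z]$. Summing over $Z$ and the $(2K)^n$ colourings proves the first claim.

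Write $S(x,x')=(\Pi(x)\cap\Pi(x'))\setminus F$. The expectation in the lemma equals $\mathbb E|S(x,x')|$, where $x'$ is uniform on $Y_D$ and independent of $x$ given $D$.

Let $x''$ be uniform on $Y_F$ and independent of $(x,D)$. For $x''\in Y_D$ it is necessary that $Z_0$ contains all costly pairs of $\Pi(x'')\setminus\Pi(x)$. Given $x$ and $x''$, this has probability $\rho^{s-j(S(x,x''))}$. Therefore
$$\begin{aligned}\Pr\big[D\text{ large},\,|S(x,x')|\ge\delta n\big]&=\mathbb E\Big(\mu(D)^{-1}\big[D\text{ large},\,x''\in Y_D,\,|S(x,x'')|\ge\delta n\big]\Big)\\&\le(4K)^n\,\mathbb E\Big(\rho^{-j(S(x,x''))}\big[|S(x,x'')|\ge\delta n\big]\Big).\end{aligned}$$
For fixed $x$, the set $S(x,x'')$ has at most $4^n$ possible values $S$. By (9), each has probability at most $R^{-|S|}\rho^{j(S)}$. So the last expression is at most $(16K)^nR^{-\delta n}=2^{-n}$. We conclude that $\mathbb E|S(x,x')|\le\delta n+4n2^{-n}\le2\delta n$. ∎

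Let $H_D$ be the union of the covers in $Y_D$. Every arc of $H_D$ lies in such a cover, which gives the following properties.

- **(H1)** A link is the only arc leaving its starting node and the only arc entering its ending node. Every other arc joins nodes of the same colour. It runs from a label $(\ell,i)$ to $(\ell,i+1)$, or from label 0 to label 0.
- **(H2)** Let $uv\in F$, where $u$ and $v$ have labels $(\ell,i)$ and $(\ell,i+1)$, or both have label 0. Then $(u,v)$ is the only arc leaving $u$ and the only arc entering $v$.
- **(H3)** If $(u,v)$ is an arc and $uv$ is a costly pair outside $F$, then $uv\in Z$.
- **(H4)** If $(u,v)$ is an arc and $v$ is the middle node of a special cluster with first node $a$, then $au\in Z$.

For (H4), note that a cover in $Y_D$ containing $(u,v)$ has a segment that starts with $a,u,v$, and that $u$ is not in the cluster of $a$.

For each $D$, fix an optimal solution $(y_D,z_D)$ for $\operatorname{val}(H_D)$. A *route* is a path $P=(v_1,\dots,v_\ell)$ of $G$ in which $v_i$ has label $(\ell,i)$. Together with the links at its ends, it determines a transition at each of its nodes. Give it the weight
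$$\varphi_D(P)=z_D(v_1,v_2)\prod_{i=2}^{\ell-1}\frac{y_D(v_{i-1},v_i,v_{i+1})}{z_D(v_{i-1},v_i)},\tag{11}$$
where $0/0=0$. By (5) and (H1), the routes that determine a given transition at a node with nonzero label have total weight equal to its value in $y_D$. In particular, the routes through such a node have total weight 1.

If $u$ and $v$ both have label 0, put $m_D(uv)=z_D(u,v)+z_D(v,u)$. Otherwise, let $m_D(uv)$ be the total weight of the routes through both nodes. Then $m_D\le2$ and $\sum m_D(uv)\le2n$. Define
$$\tau=\sum_{uv\in\Pi(x)\setminus F}m_D(uv).$$
Since $m_D$ depends only on $D$, Lemma 2 and the Cauchy-Schwarz inequality give
$$\mathbb E\,\tau=\mathbb E\sum_{uv\notin F}m_D(uv)\pi_D(uv)\le\sqrt{4n\cdot2\delta n}\le3\sqrt\delta\,n.\tag{12}$$

### 5.3 Rounding the average solution

We now fix $x\in Y_F$. A bar denotes the expectation given $x$, and blocks are those of $x$. Two different blocks have the same colour with probability at most $1/K$. Two different costly pairs outside $\Pi(x)$ both lie in $Z$ with probability $\rho^2$.

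**Lemma 3.** *We have $OPT\le\overline{\operatorname{val}(H_D)}+4L\bar\tau+\varepsilon n/2$.*

*Proof.* The transitions, weighted by $\bar y$, have total profit $n-\overline{\operatorname{val}(H_D)}$. We distribute almost all of it over routes, 2-cycles and paths that satisfy the conditions of Lemma 1. Only objects of positive weight are considered.

*Step 1: routes.* Give the routes the weights $\bar\varphi$. Drop those that contain a pair of $\Pi(x)\setminus F$, which have weight at most $\bar\tau$. On a remaining route, nodes of different clusters lie in different blocks. By (H1), a route of $H_D$ has a single colour. Hence two nodes of different clusters lie together on remaining routes of weight at most $1/K$.

Suppose that a remaining route meets a cluster in a set that is not an interval. Then there are positions $i<i'<i''$ with the following properties: the cluster has a node at each of them, the route contains the nodes at $i$ and $i''$, and it contains no node of the cluster in between. By (H2), the cluster has no node at position $i+1$ or $i''-1$. So $(i,i',i'')=(1,3,5)$ and the cluster is special. We call such a route *crooked*.

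*Step 2: crooked routes.* Let $(v_1,\dots,v_5)$ be crooked. For some outcome $D$, the node $v_3$ has the colour of $v_1$, which exceeds $K$. Thus $v_3$ is the middle node of another special cluster, with first node $a\ne v_1$.

The node $v_2$ lies in no special cluster. By Step 1 it is therefore not in the block of $v_1$ or of $v_3$. So $v_1v_2$ and $av_2$ are different costly pairs outside $\Pi(x)$. By (H3) and (H4), the transition $(v_1,v_2,v_3)$ lies in $H_D$ only if both pairs are in $Z$. Since $y_D\le1$, we obtain
$$\bar y(v_1,v_2,v_3)\le\rho^2.\tag{13}$$

Group the crooked routes by their arc $(v_2,v_3)$. Drop the groups of weight less than $K\rho^2$, which together have weight at most $K\rho^2n^2=Kn^{2/3}$. In each other group, regard the normalized weights as a distribution. Make $v_1$ independent of $(v_4,v_5)$, keeping both marginals and the weight of the group. This preserves the weight of every transition.

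By (13), every value of $v_1$ now has probability at most $1/K$, given the rest of the route. Drop the new routes in which $v_1$ is in the cluster of $v_5$. They have weight at most $n/K$.

On each other new route, $v_1,v_3,v_5$ lie in three different special clusters. Its traces on the other clusters are those of an old route, so they are intervals. Thus all routes now satisfy condition 3. Two nodes of different clusters lie together on routes of weight at most $2/K$.

*Step 3: 2-cycles.* Nodes with label 0 occur only in the skew case, so we may use (6). Give the 2-cycle on two such nodes $u,v$ the weight $\bar y(u,v,u)=\bar y(v,u,v)$, and the profit of its two transitions. Drop it if $uv\in\Pi(x)\setminus F$. This removes weight at most $\bar\tau$.

If $uv\notin\Pi(x)$, then (H1) gives
$$\bar y(u,v,u)\le\bar z(u,v)\le1/K.\tag{14}$$
If $uv\in F$, the 2-cycle is a whole cluster, and by (H2) its nodes lie on no other transition. All other nodes with label 0 form clusters of size one.

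*Step 4: paths.* Let $y'$ be the restriction of $\bar y$ to the transitions $(u,v,w)$ with label 0 and $u\ne w$. Put $z'(u,v)=\bar z(u,v)-\bar y(u,v,u)$. By (5) and (6),
$$\sum_wy'(u,v,w)=\sum_wy'(w,u,v)=z'(u,v).$$

Give each walk $(v_1,\dots,v_L)$ the weight (11), computed from $y'$ and $z'$ and divided by $L$. Its profit is that of its $L-2$ transitions. The walks with a given arc or transition at a given place have weight $z'/L$ or $y'/L$, respectively. Those with a given node $v$ at a given place have weight $(1-\sum_u\bar y(u,v,u))/L$. So the walks and 2-cycles together satisfy condition 1, and at most $2n/L$ profit is lost at the ends of the walks.

Call a transition $(u,v,w)$ of $y'$ *bad* if $uv$ or $vw$ lies in $\Pi(x)$, or if $y'(u,v,w)>z'(u,v)/K$. Those of the first kind have weight at most $2\bar\tau$. For any other bad transition, $uv$ and $vw$ are different costly pairs outside $\Pi(x)$. Then (H3) gives $y'(u,v,w)\le\rho^2$, and hence $z'(u,v)<K\rho^2$. These transitions have weight at most $Kn^{2/3}$. We drop the walks that contain a bad transition, which have weight at most $2\bar\tau+Kn^{2/3}$.

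Let $i<i'$, and let $u,v$ be any two nodes, possibly equal. The remaining walks with $v_i=u$ and $v_{i'}=v$ have weight at most $1/(LK)$. For $i'=2$ this follows from (14). For $i'\ge3$, the walks with $v_i=u$ have weight at most $1/L$, and the step to $v_{i'}$ contributes a factor of at most $1/K$ in (11).

Consequently, the walks that repeat a node have weight at most $Ln/K$, and we drop them. Two different nodes lie together on remaining paths of weight at most $(L-1)/K$.

*Step 5: packing.* The remaining routes, 2-cycles and paths satisfy the conditions of Lemma 1, since $L/K\le\eta$. Each object has profit at most $L$, and we dropped weight at most
$$4\bar\tau+2Kn^{2/3}+(L+1)n/K.$$
Lemma 1 therefore gives node-disjoint objects with profit at least
$$n-\overline{\operatorname{val}(H_D)}-4L\bar\tau-\Big(\frac2L+\frac{2LK}{n^{1/3}}+\frac{L(L+1)}K+\gamma\Big)n.$$
Each of the four terms in parentheses is at most $\varepsilon/8$. These objects and the links form a partial cover of $G$, so (7) completes the proof. ∎

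*Proof of Proposition 3.* Averaging Lemma 3 over $x$ and using (12), we get
$$\mathbb E\operatorname{val}(H_D)\ge OPT-12L\sqrt\delta\,n-\varepsilon n/2=OPT-3\varepsilon n/4.$$
We always have $\operatorname{val}(H_D)\le n$, and $D$ is large with probability at least $1-2^{-n}$. Since $n$ is large, some large $D$ has $\operatorname{val}(H_D)\ge OPT-\varepsilon n$. For this $D$, inequalities (8) and (9) give
$$|Y\cap X(H_D)|\ge|Y_D|\ge\rho^s(4K)^{-n}|Y_F|\ge(60KR^2)^{-n}n^{-r}\rho^h|Y|\ge(60KR^2)^{-n}n^{-\alpha n}|Y|.\qquad∎$$

This proves Theorem 5 and, by Remark 3, the upper bounds of Theorem 1.

**Remark 4.** An underestimator of type skew extends from $H$ to $G$, by making $b_e$ and $c_e$ sufficiently negative on the missing arcs. So the certificate of type skew in Theorem 5 can be chosen to consist of vectors $p_i$ from the set $\tau_1^{skew}(Q)$ of [13]. They satisfy $\min_{x\in X}\max_ip_i^Tx\ge OPT-\varepsilon n$.

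## 6 Conclusion

We compare sufficient conditions for linearizability by the number of matrices that they need to come within $\varepsilon n$ of the optimum. On complete digraphs with costs in $[0,1]$, the worst-case exponent tends to $1/2$ as $\varepsilon\to0$ for all conditions between the row CVP and the generalized weak sum property. The sparse skew symmetric extension of [13] lowers it to $1/3$. No family of linearizable matrices lowers it further, even with an added semidefinite term, see Theorem 3 and Proposition 2.

Several questions remain open. Theorem 5 gives no efficient way to find the certificates, its constant is very large, and it does not cover arbitrary sparse digraphs. For certificates of value exactly $OPT$ with arbitrary linearizable matrices, Theorem 3 and Proposition 1 only place the exponent between $1/3$ and $2/3$.
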